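# Bandit Experimental Design over Convex Classes: A Modulus of Continuity for the Regret–Inference Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit experiment that protects its participants learns little about inferior treatments. The best exchange between regret and precision is known for unrelated arms and for several structured models, each through its own construction. We determine it for *every compact convex class of instances*, with discrete or continuous arms, and any $M$ continuous affine treatment effects. Suppose the regret budget exceeds four times the minimax regret and the error probability is at most $1/(16M)$. Then the optimal length of confidence intervals equals, up to universal constants, a *modulus of continuity*: the precision of an oracle that is told the instance and only has to confirm it within the budget. For mean absolute error with $n$ participants, the same holds up to a factor of order $\log(4Mn)$. No dimension or entropy of the class enters. With bounded observed rewards, the same precision is attainable on any fixed sequence of instances, at an additional regret of $2\sqrt n$ plus twice that of an adversarial bandit algorithm. As an application, we find the frontier, up to logarithms, for a threshold model of drug combinations in every fixed dimension. We make no claim of computational efficiency.

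## 1 Introduction

A multi-armed bandit (MAB) experiment moves participants toward better treatments as evidence accumulates. This keeps the welfare loss, or regret, small, but leaves few observations for estimating treatment effects. Simchi-Levi and Wang (2023) quantified the conflict for a fixed number of well-separated arms. Up to logarithms, a design is Pareto optimal exactly when its error times the square root of its regret is of constant order. A bandit algorithm with uniform forced exploration is Pareto optimal, and so is the randomized controlled trial (RCT).

Most treatments, however, are related to one another. Consider a trial of a combination therapy with several components, each available at many doses. There may be more dose combinations than patients, so that uniform exploration is of little use. The trial can still succeed, because the response surface has a known shape. A few well-placed doses determine the rest of the surface, but *which* doses they are depends on the surface itself. So does the harm done by assigning them.

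This suggests a benchmark. An oracle who knows the true instance has only to convince a skeptic, and can buy the cheapest evidence that rules out the alternatives. No real design can do much better. One expects a real design to do much worse, since it must discover where to look, and learning a nonparametric instance costs its metric entropy. *When is the oracle's trade-off between regret and precision attainable?* We show that convexity of the class is enough.

### 1.1 Preliminaries

The arm set $\mathcal A$ and the outcome set $\mathcal Y$ are compact metric spaces. An *instance* $\nu$ is a continuous map $a\mapsto\nu_a$ from arms to outcome distributions. Distributions carry the bounded-Lipschitz metric, and instances carry the corresponding uniform metric. At each time $t\le n$, a possibly randomized policy chooses $a_t$ from the past and observes $y_t\sim\nu_{a_t}$. We take $n\ge2$ and make the following standing assumption.

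**Assumption 1.** *The class $\mathcal E$ of instances is nonempty, compact and convex (closed under mixtures). The mean reward $\mu_\nu(a)\in[0,1]$ is jointly continuous in $(\nu,a)$ and affine in $\nu$. The effects of interest $\theta_1(\nu),\dots,\theta_M(\nu)$ are continuous and affine.*

For example, outcomes may be Bernoulli with a mean function in any compact convex set of continuous functions. This covers unrelated arms and linear, Hölder, monotone and Lipschitz concave responses. Other rewards in $[0,1]$ reduce to this case by replacing a reward $r$ with a Bernoulli$(r)$ draw. Gaussian rewards are treated in Corollary 1. The effects may be arm means, pairwise gaps or values of randomized policies.

An *allocation* is a distribution $p$ on $\mathcal A$. Write $\mu_\nu(p)=\int\mu_\nu\,dp$ and $\Delta_\nu(p)=\max_a\mu_\nu(a)-\mu_\nu(p)$. The regret of a policy is
$$\mathcal R_\nu=\mathbb E_\nu\sum_{t=1}^n\Big(\max_a\mu_\nu(a)-\mu_\nu(a_t)\Big),$$
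and $R^*$ denotes the infimum of $\sup_\nu\mathcal R_\nu$ over all policies.

A *design* is a policy together with intervals $I_j$ or estimators $\hat\theta_j$. It is *$\delta$-valid* if $\mathbb P_\nu(\theta_j(\nu)\notin I_j)\le\delta$ for all $\nu$ and $j$. We describe the Pareto frontier by the best worst-case precision under a worst-case regret budget:
$$\mathrm{Len}^*(R,\delta)=\inf\sup_\nu\max_j\mathbb E_\nu|I_j|,\qquad e^*(R)=\inf\sup_\nu\max_j\mathbb E_\nu|\hat\theta_j-\theta_j(\nu)|.$$
Both infima range over designs with $\sup_\nu\mathcal R_\nu\le R$, and the first also requires $\delta$-validity. The second uses the error criterion of Simchi-Levi and Wang (2023).

Let $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ and $h_p^2(\nu,\nu')=\int h^2(\nu_a,\nu'_a)\,p(da)$. The latter is also $h^2$ between the joint laws $p\otimes\nu$ and $p\otimes\nu'$ of an arm and its outcome.

**Definition 1** (Oracle modulus). *For $s,\rho>0$, let*
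$$w(\nu;s,\rho)=\inf_{p:\ \Delta_\nu(p)\le\rho}\ \ \sup_{\nu'\in\mathcal E:\ h_p^2(\nu,\nu')\le s}\|\theta(\nu')-\theta(\nu)\|_\infty,\qquad \omega(s,\rho)=\sup_{\nu\in\mathcal E}w(\nu;s,\rho).$$

The order of the quantifiers matters. The allocation is chosen *after* the instance, and has to be cheap and informative at that instance only. No sequential decision appears in the definition.

### 1.2 Contributions and Main Results

First, we characterize the frontier under Assumption 1. For $R>4R^*$ and $\delta\le1/(16M)$,
$$\frac1{40}\,\omega\Big(\frac{\log(1/\delta)}n,\frac Rn\Big)\ \le\ \mathrm{Len}^*(R,\delta)\ \le\ 112\,\omega\Big(\frac{\log(1/\delta)}n,\frac Rn\Big).$$
For the same budgets, $e^*(R)$ equals $\omega(1/n,R/n)$ up to a factor of order $\log(4Mn)$. The main work is the upper bound. Our design adds an inference layer to any regret-minimizing policy, and it never estimates the instance.

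Second, we give two extensions. With bounded observed rewards, the oracle's precision remains attainable when every participant has a different instance, fixed in advance. The additional regret is $2\sqrt n$ plus twice the regret of the underlying policy. In the stationary model, a multi-stage design attains at every instance a Lipschitz envelope of the local lower bound, at a logarithmic cost in participants and regret.

Third, we solve a threshold model of $d$-drug combinations with $K$ dose levels, where $n<K\le\mathrm{poly}(n)$. For every fixed $d$ and $\max(1,4R^*)<R\le n$, the optimal error is $R^{-1/3}$ up to logarithms. Every non-adaptive design has constant error in this model, so the Pareto optimality of RCTs does not extend to structured arms.

### 1.3 Related Work

**Regret and inference.** Erraqabi et al. (2017) combined reward and estimation error into one objective, and Simchi-Levi and Wang (2023) introduced the Pareto formulation. Later work treats network interference (Zhang and Wang 2024), covariates (Li et al. 2025), combinatorial arms (Xie et al. 2026) and drifting effects (Sahu and Wells 2026). The closest result is by Ma et al. (2026). They prove a general lower bound for Gaussian rewards and match it by separate constructions for finitely many arms, linear rewards on a ball, and Hölder rewards. They note that their bound does not by itself give attainability for a general class. We provide a bound that is attainable for every compact convex class.

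**Moduli of continuity.** Without a choice of arms, a modulus determines the difficulty of estimating an affine functional over a convex class (Donoho and Liu 1991, Juditsky and Nemirovski 2009, Polyanskiy and Wu 2019). Our lower bound is the classical two-point argument, as used for intervals by Cai and Low (2004). The scores in Lemma 2 adapt the saddle-point estimator of Juditsky and Nemirovski.

**Interactive estimation.** Definition 1 is a regret-constrained relative of the constrained decision-estimation coefficient (Foster et al. 2023). For convex classes, upper bounds in that theory avoid the entropy of the class (Foster et al. 2022, Chen et al. 2024, Chen and Rakhlin 2025). For estimation they pay instead for the entropy of the set of possible answers. This is logarithmic for one effect, but can be of order $M$ for $M$ effects. We pay $\log M$, and we also respect a regret budget.

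The closest algorithmic precursor is Okoroafor et al. (2023), who estimate a univariate distribution function from threshold queries on an adversarial sequence. We borrow their idea of maintaining upper and lower estimates and applying exponential weights to the gaps between them. Passing from a good response to each instance to one randomized response to all instances is the device behind the minimax proof of calibration (Hart 2022).

All proofs are in the Appendix.

## 2 Experimental Design for Convex Classes

We first bound every design by the oracle. We then construct a design that matches the oracle and combine the two results.

### 2.1 A Lower Bound

**Theorem 1.** *Let a design satisfy $\mathcal R_\nu\le R$ at an instance $\nu\in\mathcal E$, where $R>0$.*

*(i) If it is $\delta$-valid with $\delta\le1/16$, then $\max_j\mathbb E_\nu|I_j|\ge\frac1{40}\,w\big(\nu;\frac{\log(1/\delta)}n,\frac Rn\big)$.*

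*(ii) Its estimators satisfy $\sup_{\nu'}\max_j\mathbb E_{\nu'}|\hat\theta_j-\theta_j(\nu')|\ge\frac1{50}\,w\big(\nu;\frac1n,\frac Rn\big)$.*

The reason is that the design's average allocation under $\nu$ is one of the oracle's options. The next lemma shows that constant factors in the arguments of the modulus are harmless.

**Lemma 1.** *For $c\ge1$, we have $\omega(s,\rho/c)\le\omega(cs,\rho)\le c\,\omega(s,\rho)$.*

### 2.2 An Algorithm and a Matching Upper Bound

Fix $R>0$ and $\delta\in(0,1)$, and set
$$\ell=\log\frac{4M}\delta,\qquad s=\frac\ell n,\qquad\rho=\frac Rn.$$
Choose any $\varepsilon>\omega(s,\rho)$ and let $\eta=s/\varepsilon$.

#### 2.2.1 Algorithm and regret upper bound

A fair coin gives each round either to a *base policy*, which minimizes regret, or to the inference layer. In the first case the layer records a blank symbol $\perp$. If the layer uses allocation $p$, its record has law
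$$Q_{p,\nu}=\tfrac12\delta_\perp+\tfrac12\,p\otimes\nu\qquad\text{on }\ \mathcal Z=\{\perp\}\cup(\mathcal A\times\mathcal Y).$$
A *plan* consists of an allocation $p$ and continuous *scores* $\varphi_j^+,\varphi_j^-:\mathcal Z\to\mathbb R$ for $j\le M$. One may think of $\varphi_j^+/\eta$ as an upper estimate of $\theta_j$ and of $-\varphi_j^-/\eta$ as a lower estimate. Their gap is measured by
$$W_j=\exp\Big(\frac{\varphi_j^++\varphi_j^-}2-2s\Big),\qquad j=1,\dots,M.$$

**Lemma 2.** *There is a finite menu of plans with the following properties.*

*(a) For every plan, every $\nu\in\mathcal E$, every $j$ and both signs, $\int\exp\big(\pm\eta\theta_j(\nu)-\varphi_j^\pm\big)\,dQ_{p,\nu}\le1$.*

*(b) For every $\nu\in\mathcal E$, some plan has $\Delta_\nu(p)<2\rho$ and $\int W_j\,dQ_{p,\nu}<1$ for all $j$.*

Thus every plan is valid everywhere, while each is cheap and precise only on part of the class. We do not know which plan is right. We can, however, see which intervals are becoming wide, and we put more weight on those.

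In this section let $W_0=1$ and $\kappa=\ell/R$. Let $q=(q_0,\dots,q_M)$ be a positive probability vector, and let $b$ be the arm proposed by the base policy. The loss of plan $k$, with allocation $p_k$, at instance $\nu$ is
$$G_k(\nu)=\sum_{j=0}^Mq_j\,\mathbb E_{k,\nu}[W_j]+\kappa\Big(\frac{\mu_\nu(b)-\mu_\nu(p_k)}2-\rho\Big),\tag{1}$$
where the expectation is over one round played with that plan.

**Lemma 3.** *There is a distribution $m$ on the menu, depending measurably on $(q,b)$, such that $\sum_km(k)G_k(\nu)\le1$ for all $\nu\in\mathcal E$.*

This step removes the need to know the instance. It uses the convexity of $\mathcal E$ and the fact that (1) is affine in $\nu$.

> **Algorithm 1: Mixing oracle plans**
>
> **Input:** $R,\delta,\varepsilon$ and a base policy for horizon $n$.
>
> **Initialization:** $u_0=\frac12$; $u_j=\frac1{2M}$ and $S_j^\pm=0$ for $j=1,\dots,M$.
>
> **for** $t=1,\dots,n$ **do**
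>
> 1. Let $b_t$ be the arm that the base policy will play next, and let $q=u/\sum_ju_j$.
> 2. Draw a plan $k_t$ from the distribution of Lemma 3, and toss a fair coin.
> 3. On heads, play $b_t$, pass the outcome to the base policy, and set $z_t=\perp$.
> 4. On tails, play $a_t\sim p_{k_t}$ and set $z_t=(a_t,y_t)$. The base policy is not advanced.
> 5. Using plan $k_t$, update $S_j^\pm\leftarrow S_j^\pm+\varphi_j^\pm(z_t)$ for $j\ge1$, and $u_j\leftarrow u_jW_j$ for $j\ge0$.
>
> **Output:** $I_j=[\hat\theta_j-H_j,\ \hat\theta_j+H_j]$, where
> $$\hat\theta_j=\frac{S_j^+-S_j^-}{2n\eta},\qquad H_j=\frac1{n\eta}\Big(\frac{S_j^++S_j^-}2+\ell\Big)_+.$$

**Theorem 2.** *At every $\nu\in\mathcal E$ where the base policy has regret at most $R$, Algorithm 1 has regret at most $4R$.*

#### 2.2.2 Inference for the treatment effects

**Theorem 3.** *At every $\nu\in\mathcal E$, the intervals of Algorithm 1 cover all $M$ effects simultaneously with probability at least $1-\delta/2$. If the base policy has regret at most $R$ at $\nu$, then also*
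$$\mathbb E_\nu\max_j|I_j|\le14\varepsilon.$$

The bound controls the expectation of the *longest* interval. This is stronger than what the definition of $\mathrm{Len}^*$ requires.

#### 2.2.3 The Pareto frontier

**Theorem 4.** *Under Assumption 1, let $R>4R^*$ and $\delta\le1/16$, and write $\omega_\delta=\omega\big(\frac{\log(1/\delta)}n,\frac Rn\big)$. Then*
$$\frac{\omega_\delta}{40}\le\mathrm{Len}^*(R,\delta)\le56\,\frac{\log(4M/\delta)}{\log(1/\delta)}\,\omega_\delta.$$
*The right side is at most $112\,\omega_\delta$ when $\delta\le1/(16M)$. Moreover,*
$$\frac1{50}\,\omega\Big(\frac1n,\frac Rn\Big)\le e^*(R)\le32\log(4Mn)\,\omega\Big(\frac1n,\frac Rn\Big).$$

When $M$ is polynomial in $n$, this is a necessary and sufficient condition up to logarithms. Regret $R$ and error $e$ are jointly achievable if and only if $R\gtrsim R^*$ and $e\gtrsim\omega(1/n,R/n)$.

For a fixed number of unrelated Bernoulli arms, an arm with a constant gap can receive mass of order $\rho$ and no more. Hence $\omega(s,\rho)\asymp\sqrt{s/\rho}$ for $s\le\rho\le1$. The condition on the error then reads $e\sqrt R\gtrsim1$, which is the law of Simchi-Levi and Wang (2023).

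Gaussian distributions are not closed under mixtures, but convexity of the class of *means* suffices.

**Corollary 1.** *Let rewards be $N(f(a),1)$, where $f$ belongs to a convex set $\mathcal F$ of continuous functions $\mathcal A\to[0,1]$ that is compact in the uniform norm. Let the $\theta_j$ be continuous and affine in $f$. Define $\omega_2$ as in Definition 1, with $\int(f-f')^2dp$ in place of $h_p^2$. If $\delta\le1/(16M)$ and $R$ exceeds four times the minimax regret of this model, then $\mathrm{Len}^*(R,\delta)$ lies between $1/40$ and $1120$ times $\omega_2\big(\frac{\log(1/\delta)}n,\frac Rn\big)$.*

## 3 Extensions

### 3.1 Arbitrary Sequences of Participants

Let participant $t$ have an instance $\nu_t\in\mathcal E$, with the sequence fixed in advance. The targets are the sample average effects $\bar\theta_j=\frac1n\sum_t\theta_j(\nu_t)$. The regret is $\max_a\mathbb E\sum_t(\mu_{\nu_t}(a)-\mu_{\nu_t}(a_t))$. In this subsection rewards are observed: $\mu_\nu(a)=\int r(a,y)\,\nu_a(dy)$ for a known continuous $r$ with values in $[0,1]$.

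Let $c_t=r(a_t,y_t)$ on heads and $c_t=-r(a_t,y_t)$ on tails. We modify Algorithm 1 by taking
$$\kappa=0,\qquad W_0=\exp\Big(\frac{c_t-\rho}{\sqrt n}-\frac1{2n}\Big).\tag{2}$$

**Theorem 5.** *With the choice (2), Lemma 3 still holds, and on every fixed sequence*
$$\mathbb P\Big(\max_j|\hat\theta_j-\bar\theta_j|>4\varepsilon\Big)\le\delta.$$
*If the base policy has regret at most $B$ when run on any subsequence, then the design has regret at most $R+2B+2\sqrt n$.*

So for $\delta\le1/(16M)$ and budgets of order at least $B+\sqrt n$, arbitrary heterogeneity across participants changes the frontier only by constant factors. In this model convexity is also no real restriction, because a class is essentially as hard as its convex hull.

**Corollary 2.** *Let $\mathcal E$ be the set of all mixtures of a compact class $\mathcal E_0$, let the $\theta_j$ take values in $[0,1]$, and let $\delta\le1/32$. Suppose that on every sequence from $\mathcal E_0$ a design has regret at most $R$ and satisfies $\mathbb P(|\hat\theta_j-\bar\theta_j|>e)\le\delta$ for each $j$. Then*
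$$e\ge\frac1{80}\,\omega\Big(\frac{\log(1/(2\delta))}n,\frac Rn\Big)-\sqrt{\frac{\log(2/\delta)}{2n}}.$$

### 3.2 Adaptation to the Instance

We return to the stationary model. Theorem 1(i) holds at each instance, so it is natural to aim for $w(\nu;s,\rho)$ itself. Define the Lipschitz envelope
$$\bar w(\nu;s,\rho)=\sup_{\nu'\in\mathcal E}\Big\{w(\nu';s,\rho)-\frac{\|\theta(\nu')-\theta(\nu)\|_\infty}{28}\Big\}.$$

**Theorem 6.** *Suppose that the $\theta_j$ take values in $[0,1]$, and that some policy has regret at most $R$ over $n$ rounds at every instance. For each integer $L\ge1$ there is a design with $Ln$ rounds that, at every $\nu\in\mathcal E$, has simultaneous coverage at least $1-L\delta$, regret at most $4LR+L^2n\delta$, and*
$$\mathbb E_\nu\max_j|I_j|\le28\,\bar w\Big(\nu;\frac\ell n,\frac Rn\Big)+2^{-L}+(L+2)\delta.$$

With $L=\lceil\log_2n\rceil$ and $\delta=n^{-2}$, the last two terms are $O(1/n)$.

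To interpret the bound, take $\delta\le1/4$. Consider any $n$-round competitor that is $\delta/(4M)$-valid, has regret at most $R$, and has expected lengths at most $g(\nu)$. Suppose that $g$ varies slowly, in the sense that $|g(\nu)-g(\nu')|\le\|\theta(\nu)-\theta(\nu')\|_\infty/1120$. Theorem 1 gives $w\le40g$, and therefore $\bar w\le40g$. One design thus matches all such competitors at all instances, up to a constant and the additive terms above, at the price of a factor of order $L$ in participants and regret.

## 4 Application to Combination Therapies

A therapy has $d$ components with $K\ge2$ dose levels each, so $\mathcal A=[K]^d$. A participant has an unobserved threshold vector $v\in[K]^d$ and responds ($y=1$) exactly when $v\le a$ coordinatewise. The law $P$ of $v$ is arbitrary. The reward is $(3y+1-\beta(a))/4$, where $\beta(a)\in[0,1]$ is a known burden of treatment. The effects are all $M=K^d$ response probabilities $F(a)=P(v\le a)$. Assumption 1 holds.

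**Theorem 7.** *Let $0<s\le\rho\le1$, and let $C_d$ denote a constant depending only on $d$.*

*(i) We have $\omega(s,\rho)\le C_d(s/\rho)^{1/3}\,(1+\log(\rho/s))^{3d/2}$, and the logarithmic factor can be dropped when $d=1$. If $K\ge4(\rho/s)^{1/3}$, then $\omega(s,\rho)\ge\frac18(s/\rho)^{1/3}$.*

*(ii) If $P$ has at most $k$ atoms, then $\bar w(P;s,\rho)\le C_d\,k^{d/2}\sqrt{s/\rho}$.*

*(iii) If $K>n$, every design whose assignments do not depend on the outcomes has $\sup_P\max_a\mathbb E|\hat F(a)-F(a)|\ge1/50$.*

For fixed $d$, $n<K\le\mathrm{poly}(n)$ and $\max(1,4R^*)<R\le n$, Theorem 4 now gives
$$e^*(R)=\widetilde\Theta(R^{-1/3}).$$
The exponent does not depend on the dimension, although no smoothness is assumed. When $\beta\equiv0$ we have $R^*=0$, so the whole range $1<R\le n$ is covered.

For a population with a bounded number of types, Theorem 6 improves the error to $\widetilde O(R^{-1/2})$ without being told the types or their number. For $d=1$ and $R=n$, Theorem 5 gives the rate $(\log K/n)^{1/3}$ of Okoroafor et al. (2023). For $d\ge2$ it extends that rate, up to logarithms, to multivariate distribution functions on fixed sequences.

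## 5 Discussion

**Convexity cannot simply be dropped.** Take $K\gg n$ arms, of which one unknown arm always pays $1$ and the others pay $0$. Let the effects be the arm means. The oracle confirms the instance by playing the good arm, so $\omega(s,\rho)=0$ for $s<1$. Under any policy, however, two arms are each played with probability at most $n/(K-1)$ along the all-zero history. The two corresponding instances are then almost indistinguishable.

**Some envelope is needed in Theorem 6.** In the convex hull of the same class, $w\le2s$ at every vertex. The same pair of instances shows that no design attains this at all vertices.

**Limitations.** We take the minimax regret $R^*$ as given and do not resolve budgets between $R^*$ and $4R^*$. At a fixed confidence level with many effects, and for mean absolute error, our bounds differ by a logarithmic factor. A continuum of effects must first be reduced to a finite net. Finally, the menu in Lemma 2 may be very large, and we have not studied how to solve the game in Lemma 3 efficiently.

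## 6 Concluding Remarks

For compact convex classes, and for budgets above four times the minimax regret, the trade-off between regret and inference reduces to a static question: how cheaply could a known instance be confirmed? The reduction loses only universal constants when $\delta\le1/(16M)$, and a logarithmic factor otherwise. The square-root law for unrelated arms is one evaluation of the resulting modulus, and the cube-root law for combination therapies is another.

## Appendix: Proofs

We use the following form of Sion's (1958) theorem. Let $V$ and $X$ be convex subsets of normed spaces, with $X$ compact. Let $J:V\times X\to\mathbb R$ be continuous in each variable, convex in the first and concave in the second. Then $\inf_V\max_XJ=\max_X\inf_VJ$.

For instances $\nu,\nu'$ and $x\in[0,1]$, write $\nu^x=(1-x)\nu+x\nu'\in\mathcal E$. Since $h^2$ is convex and $\theta$ is affine,
$$h_p^2(\nu,\nu^x)\le x\,h_p^2(\nu,\nu'),\qquad\theta(\nu^x)-\theta(\nu)=x\,(\theta(\nu')-\theta(\nu)).\tag{3}$$

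### A.1 Proof of Theorem 1

Let $p$ be the average over $t$ of the laws of $a_t$ under $\nu$. Then $\Delta_\nu(p)\le R/n$. Fix $\nu'\in\mathcal E$ and $j$, and put $D=|\theta_j(\nu')-\theta_j(\nu)|$ and $x=1/16$.

Let $f,f'$ be densities of $p\otimes\nu$ and $p\otimes\nu'$ with respect to their sum. We have $\mathrm{KL}\le\chi^2$ and $(1-x)f+xf'\ge x(f+f')$. The chain rule therefore gives, for the laws of the whole experiment,
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu^x})=n\,\mathrm{KL}(p\otimes\nu\,\|\,p\otimes\nu^x)\le nx\int\frac{(f-f')^2}{f+f'}\le4nx\,h_p^2(\nu,\nu')=\frac n4h_p^2(\nu,\nu').\tag{4}$$

(i) Suppose $nh_p^2(\nu,\nu')\le\log(1/\delta)$. The event $E=\{\theta_j(\nu^x)\notin I_j\}$ has $\mathbb P_{\nu^x}(E)\le\delta$. Data processing and (4) give
$$\mathbb P_\nu(E)\log(1/\delta)-\log2\le\tfrac14\log(1/\delta),$$
so $\mathbb P_\nu(E)\le1/2$. With $\mathbb P_\nu$-probability at least $7/16$, the interval therefore contains both $\theta_j(\nu)$ and $\theta_j(\nu^x)$. Hence $\mathbb E_\nu|I_j|\ge\frac7{16}\cdot\frac D{16}\ge D/40$.

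(ii) Suppose $nh_p^2(\nu,\nu')\le1$. By (4) and Pinsker's inequality, the total variation between $\mathbb P_\nu$ and $\mathbb P_{\nu^x}$ is at most $8^{-1/2}$. The mean absolute errors at $\nu$ and $\nu^x$ thus sum to at least $(1-8^{-1/2})D/16$. One of them is at least $D/50$.

In both parts, take the supremum over $\nu'$ and $j$. ∎

### A.2 Proof of Lemma 1

The second inequality follows from (3) with $x=1/c$. For the first, fix $\nu$ with optimal arm $a^*$, and let $\Delta_\nu(p)\le\rho$. The allocation $p'=p/c+(1-1/c)\delta_{a^*}$ has $\Delta_\nu(p')\le\rho/c$ and $h_{p'}^2\ge h_p^2/c$. ∎

### A.3 Proof of Lemma 2

Fix $\bar\nu\in\mathcal E$. Since $\varepsilon>\omega(s,\rho)$, there is an allocation $p$ with $\Delta_{\bar\nu}(p)\le\rho$ for which $h_p^2(\bar\nu,\nu)\le s$ implies $\|\theta(\nu)-\theta(\bar\nu)\|_\infty\le\varepsilon$. If instead $h_p^2(\bar\nu,\nu)>s$, apply (3) with $x=s/h_p^2(\bar\nu,\nu)$. In both cases,
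$$\eta\,\|\theta(\nu)-\theta(\bar\nu)\|_\infty\le s+h_p^2(\bar\nu,\nu)\qquad\text{for all }\nu\in\mathcal E.\tag{5}$$

Fix $j$ and a sign $\sigma$. For $\varphi\in C(\mathcal Z)$ and $\nu\in\mathcal E$, let
$$J(\varphi,\nu)=\sigma\eta\,(\theta_j(\nu)-\theta_j(\bar\nu))+\log\int e^{-\varphi}dQ_{p,\nu}+\log\int e^{\varphi}dQ_{p,\bar\nu}.$$
This function is continuous in each variable, convex in $\varphi$ and concave in $\nu$.

Given $\nu$, let $f,\bar f$ be densities of $Q_{p,\nu}$ and $Q_{p,\bar\nu}$ with respect to their sum. For $\gamma>0$, take the bounded function $\varphi=\frac12\log\frac{f+\gamma}{\bar f+\gamma}$. Both integrals in $J$ are then at most $\int\sqrt{(f+\gamma)(\bar f+\gamma)}$. As $\gamma\downarrow0$, this tends to
$$\int\sqrt{f\bar f}=1-\tfrac12h_p^2(\bar\nu,\nu).$$
A bounded Borel function on $\mathcal Z$ is an almost-everywhere limit of uniformly bounded continuous functions. Dominated convergence and (5) therefore give
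$$\inf_{\varphi\in C(\mathcal Z)}J(\varphi,\nu)\le s+h_p^2(\bar\nu,\nu)+2\log\big(1-\tfrac12h_p^2(\bar\nu,\nu)\big)\le s.$$

By Sion's theorem, some continuous $\varphi_j^\sigma$ has $\max_\nu J(\varphi_j^\sigma,\nu)<2s$. Adding a constant to $\varphi_j^\sigma$ does not change $J$, so we may arrange that
$$\max_\nu\Big\{\sigma\eta\theta_j(\nu)+\log\int e^{-\varphi_j^\sigma}dQ_{p,\nu}\Big\}=0.$$
This gives (a). The bound on $J$ now reads
$$\int e^{\varphi_j^\sigma}dQ_{p,\bar\nu}<e^{2s+\sigma\eta\theta_j(\bar\nu)}.$$
Combining the two signs by Cauchy–Schwarz gives $\int W_j\,dQ_{p,\bar\nu}<1$.

We have built a plan for which the finitely many strict inequalities in (b) hold at $\bar\nu$. By continuity they hold on a neighborhood of $\bar\nu$. Finitely many such neighborhoods cover $\mathcal E$, and their plans form the menu. ∎

### A.4 Proof of Lemma 3, for both choices of $(\kappa,W_0)$

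Fix $\nu$ and let $k$ be the plan given by Lemma 2(b). Then
$$\tfrac12\big(\mu_\nu(b)-\mu_\nu(p_k)\big)\le\tfrac12\Delta_\nu(p_k)<\rho.$$
So the last term of (1) is nonpositive.

We also have $\mathbb E_{k,\nu}W_0\le1$. This is trivial when $W_0=1$. Under (2) it follows from Hoeffding's lemma, because $c_t\in[-1,1]$ has mean $\frac12(\mu_\nu(b)-\mu_\nu(p_k))<\rho$. Since $q_j>0$ and $\mathbb E_{k,\nu}W_j<1$ for $j\ge1$, we obtain $G_k(\nu)<1$.

Each $G_k$ is continuous and affine on the compact convex set $\mathcal E$. Sion's theorem gives
$$\inf_m\max_\nu\sum_km(k)G_k(\nu)=\max_\nu\min_kG_k(\nu)<1.$$
Take the first $m$, in a fixed enumeration of the rational distributions on the menu, whose maximum over $\nu$ is below $1$. For each $m$ that maximum is continuous in $(q,b)$, so the choice is measurable. ∎

### A.5 Proofs of Theorems 2, 3 and 5

We begin with three facts that hold for both versions of the algorithm and any fixed sequence $\nu_1,\dots,\nu_n$. Write $\mu_t=\mu_{\nu_t}$. Let $\Phi_t$ be the sum of the weights $u_j$ after round $t$, so that $\Phi_0=1$. The scores are bounded, so all expectations below are finite.

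*Coverage.* Condition successively on the past and the drawn plan. Lemma 2(a) gives $\mathbb E\exp(\pm n\eta\bar\theta_j-S_j^\pm)\le1$. By Markov's inequality and a union bound, with probability at least $1-2Me^{-\ell}=1-\delta/2$,
$$-(S_j^-+\ell)\le n\eta\bar\theta_j\le S_j^++\ell\qquad\text{for all }j.$$
On this event $\bar\theta_j\in I_j$ for all $j$.

*Length.* The final weight $u_j=\frac1{2M}\exp\big(\frac12(S_j^++S_j^-)-2\ell\big)$ is at most $\Phi_n$. Since $n\eta=\ell/\varepsilon$,
$$\max_jH_j\le\frac\varepsilon\ell\big(3\ell+\log(2M\Phi_n)\big)_+.\tag{6}$$

*Regret.* Put $C=\frac12\mathbb E\sum_t(\mu_t(b_t)-\mu_t(p_{k_t}))$. The coin of round $t$ is independent of $b_t$ and $k_t$. Hence, for every arm $a$,
$$\mathbb E\sum_t\big(\mu_t(a)-\mu_t(a_t)\big)=C+2\,\mathbb E\sum_{t:\ \text{heads}}\big(\mu_t(a)-\mu_t(b_t)\big).\tag{7}$$
Conditionally on all the coins, the base policy runs on the fixed subsequence of heads rounds and sees nothing else.

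**Theorems 2 and 3.** Coverage has been shown. Let $\nu_t\equiv\nu$, suppose that the base policy has regret at most $R$ at $\nu$, and take $a$ optimal in (7). The base policy's regret is nondecreasing in the number of rounds, so the last expectation in (7) lies in $[0,R]$. Therefore
$$0\le\mathcal R_\nu\le C+2R.\tag{8}$$

We have $\Phi_t/\Phi_{t-1}=\sum_jq_jW_j$. Apply Lemma 3 and $\log x\le x-1$, and sum over $t$, to get
$$\mathbb E\log\Phi_n+\kappa C\le n\kappa\rho=\ell.\tag{9}$$

Since $W_0=1$, we have $\Phi_n\ge1/2$. Then (9) gives $\kappa C\le\ell+\log2\le2\ell$, that is, $C\le2R$. By (8), $\mathcal R_\nu\le4R$.

Also by (8), $C\ge-2R$, so (9) gives $\mathbb E\log\Phi_n\le3\ell$. The bracket in (6) is positive because $\Phi_n\ge1/2$. As $\log(2M)\le\ell$, we conclude that $\mathbb E\max_jH_j\le7\varepsilon$.

**Theorem 5.** Now $\kappa=0$. Lemma 3 holds for all instances at once, in particular for $\nu_t$, so $\mathbb E\Phi_n\le1$. With probability at least $1-\delta/2$ we have $\Phi_n\le2/\delta$, and then (6) gives $\max_jH_j\le4\varepsilon$. Together with coverage, this proves the first claim.

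For the second, the final weight $u_0$ is at most $\Phi_n$, so
$$\mathbb E\exp\Big(\frac{\sum_tc_t-R}{\sqrt n}-\frac12\Big)\le2.$$
Jensen's inequality gives $C=\mathbb E\sum_tc_t\le R+(\frac12+\log2)\sqrt n$. Substitute this in (7). ∎

### A.6 Proof of Theorem 4

The lower bounds follow from Theorem 1.

Since $R/4>R^*$, some policy has regret at most $R/4$ at every instance. Use it as the base policy in Algorithm 1, with budget $R/4$. By Theorem 2 the design has regret at most $R$. Theorem 3 and Lemma 1 give
$$\mathrm{Len}^*(R,\delta)\le14\,\omega\Big(\frac\ell n,\frac R{4n}\Big)\le56\,\frac\ell{\log(1/\delta)}\,\omega_\delta.$$
If $\delta\le1/(16M)$, then $\ell\le2\log(1/\delta)$.

For $e^*$, run the same design with $\delta=1/n$, and project $\hat\theta_j$ onto the interval $\theta_j(\mathcal E)$. Since $h_p^2\le1$ always, this interval has length at most $\omega(1,R/(4n))$. By Lemma 1 and $\ell\ge1$, this is at most $n\varepsilon$. The mean absolute error is therefore at most $7\varepsilon+\delta n\varepsilon=8\varepsilon$. Let $\varepsilon$ decrease to $\omega(\ell/n,R/(4n))$, which is at most $4\ell\,\omega(1/n,R/n)$ with $\ell=\log(4Mn)$. ∎

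### A.7 Proof of Corollary 1

For the lower bound, repeat A.1 with $f^x=(1-x)f+xf'$. The divergence is now $\frac n2x^2\int(f-f')^2dp$, so the analogue of (4) holds. Lemma 1 also holds for $\omega_2$, with the same proof.

For the upper bound, let $\mathcal Y=[-\infty,\infty]$. Let $\mathcal E$ consist of the instances $\nu_a=\int N(f(a),1)\,\Pi(df)$, where $\Pi$ ranges over distributions on $\mathcal F$. This is a continuous affine image of a compact convex set, so it is compact and convex. The mean function $f_\nu=\int f\,d\Pi$ lies in $\mathcal F$ and is continuous and affine in $\nu$. Assumption 1 thus holds with $\mu_\nu=f_\nu$ and $\theta_j(\nu)=\theta_j(f_\nu)$.

Every $\nu_a$ satisfies $\int(y-\frac12)^2d\nu_a\le5/4$. If $g,g'$ are the densities of $\nu_a,\nu'_a$, Cauchy–Schwarz gives
$$(f_\nu(a)-f_{\nu'}(a))^2\le\int(\sqrt g-\sqrt{g'})^2\int(y-\tfrac12)^2(\sqrt g+\sqrt{g'})^2\le10\,h^2(\nu_a,\nu_a').$$
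Hence $\omega(s,\rho)\le\omega_2(10s,\rho)\le10\,\omega_2(s,\rho)$. Theorems 2 and 3 need the base policy's guarantee only at the true instance, which is Gaussian. The argument of A.6 therefore applies. ∎

### A.8 Proof of Corollary 2

Let $\nu\in\mathcal E$ have mixing distribution $\Pi$ on $\mathcal E_0$, and draw $\nu_1,\dots,\nu_n$ independently from $\Pi$. The data then have the law of the stationary experiment under $\nu$. Since $\nu_t$ is independent of $a_t$, averaging the regret bound gives $\mathcal R_\nu\le R$.

Put $\gamma=\sqrt{\log(2/\delta)/(2n)}$. By Hoeffding's inequality, $|\bar\theta_j-\theta_j(\nu)|\le\gamma$ with probability at least $1-\delta$. The intervals $\hat\theta_j\pm(e+\gamma)$ are therefore $2\delta$-valid on $\mathcal E$. Apply Theorem 1(i). ∎

### A.9 Proof of Theorem 6

Start with $I_j^0=[0,1]$. At stage $i=1,\dots,L$, consider the compact convex class
$$\mathcal E_i=\{\nu'\in\mathcal E:\ \theta_j(\nu')\in I_j^{i-1}\text{ for all }j\}.$$
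Let $\omega_i$ be its modulus at $(s,\rho)$. Run Algorithm 1 on $\mathcal E_i$ for $n$ rounds, with a fresh copy of the base policy and $\varepsilon=\omega_i+\delta/28$.

Obtain $I_j^i$ by intersecting the output with $[0,1]$ and rounding outward to rational endpoints in $[0,1]$, adding at most $\delta/2$ to the length. Only countably many classes can arise, so the procedure is measurable. If a class or an intersection is empty, keep the previous intervals, and play arbitrarily in any stage whose class is empty. Output $I_j^L$.

Let $E_i$ be the event that the outputs of stages $1,\dots,i$ all cover $\theta(\nu)$. On $E_{i-1}$ we have $\nu\in\mathcal E_i$, so Theorems 2 and 3 apply conditionally on the earlier stages. Hence $\mathbb P(E_i^c)\le i\delta$, and each stage has regret at most $4R+nL\delta$.

Let $D_i=\max_j|I_j^i|$ and $\bar w=\bar w(\nu;s,\rho)$. On $E_{i-1}$, every $\nu'\in\mathcal E_i$ has $\|\theta(\nu')-\theta(\nu)\|_\infty\le D_{i-1}$. Shrinking the class can only decrease $w(\nu';s,\rho)$, so $\omega_i\le\bar w+D_{i-1}/28$. Theorem 3 now yields
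$$\mathbb E[D_i\mathbf 1_{E_i}]\le14\bar w+\delta+\tfrac12\,\mathbb E[D_{i-1}\mathbf 1_{E_{i-1}}].$$
Iterating gives $\mathbb E[D_L\mathbf 1_{E_L}]\le28\bar w+2\delta+2^{-L}$. The complement of $E_L$ contributes at most $L\delta$. ∎

### A.10 Proof of Theorem 7

Given an instance $F$ and a nonempty set $S$ of arms, spread mass $\rho$ uniformly over $S$ and put the rest on an optimal arm. This allocation has $\Delta_F(p)\le\rho$. For Bernoulli laws, $(F(a)-F'(a))^2\le2h^2$. Hence every $F'$ with $h_p^2(F,F')\le s$ satisfies
$$\max_{a\in S}|F'(a)-F(a)|\le\gamma_S:=\sqrt{2s|S|/\rho}.\tag{10}$$

**Upper bound in (i).** We choose $S$ by a range tree (cf. Bentley 1980) adapted to $P$. Let $\Lambda=1+\lfloor\frac13\log_2(\rho/s)\rfloor$, $\tau=2^{-\Lambda}$ and $V=(\Lambda+1)^d$.

A node is a pair $(D,i)$, where $D$ is a box and $0\le i\le d$. The root is $([K]^d,d)$. A node is a leaf if $i=0$ or $P(D)\le\tau$. Otherwise let $c$ be a median of coordinate $i$ under $P(\cdot\mid D)$. The node then has three children:
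$$(D\cap\{v_i<c\},\,i),\qquad(D\cap\{v_i>c\},\,i),\qquad(D\cap\{v_i\le c\},\,i-1).$$
The first two are disjoint, and each has mass at most $P(D)/2$. So a path on which $i$ stays fixed contains at most $\Lambda$ non-leaves.

We first count the leaves. Let $N_i$ be the largest number of non-leaves containing a given point, within a subtree whose root has index $i$. Then $N_0=0$ and $N_i\le\Lambda(1+N_{i-1})$, so $N_d\le V$. The masses of all non-leaves therefore sum to at most $V$, and each exceeds $\tau$. There are thus at most $V/\tau$ non-leaves and at most $3V/\tau$ leaves.

By inclusion–exclusion, the mass of a box is a signed sum of at most $2^d$ values of the distribution function. Let $S$ collect the arms needed for all the leaves. Then $|S|\le3\cdot2^dV/\tau$. By (10), the mass of each leaf under $F'$ is within $2^d\gamma_S$ of its mass under $F$.

Now fix an arm $a$ and descend from the root. At a non-leaf, move to the first child if $a_i<c$, and to both of the other children otherwise. The leaves reached are disjoint and cover $\{v\le a\}$. Every point of a visited node $(D,i)$ satisfies $v_{i'}\le a_{i'}$ for all $i'>i$. Hence the reached leaves with $i=0$ lie inside $\{v\le a\}$, and the others have $P$-mass at most $\tau$.

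The largest number $V_i$ of leaves reached from a node of index $i$ satisfies $V_0=1$ and $V_i\le1+\Lambda V_{i-1}$. So at most $V$ leaves are reached. Sandwiching $\{v\le a\}$ between the reached leaves with $i=0$ and all the reached leaves gives
$$|F'(a)-F(a)|\le V(\tau+2^d\gamma_S)\le C_dV^{3/2}(s/\rho)^{1/3}.$$
The last step uses $\frac12(s/\rho)^{1/3}\le\tau\le(s/\rho)^{1/3}$.

For $d=1$, take $\tau=(s/\rho)^{1/3}$ instead. Split $[K]$ into at most $\lceil1/\tau\rceil$ blocks of consecutive levels on each of which $F$ varies by at most $\tau$. Let $S$ be the set of block endpoints, so $|S|\le4/\tau$. Monotonicity gives $\|F'-F\|_\infty\le\tau+\gamma_S\le4\tau$.

**Lower bound in (i).** Let $m=\lceil(\rho/s)^{1/3}\rceil$, so that $K\ge m+2$. Set $v_2=\dots=v_d=1$, so that $F$ depends only on $a_1$. Take $F=\frac14+\frac{a_1-1}{4m}$ for $a_1\le m+1$, and $F=1$ otherwise.

The arm $(K,\dots,K)$ has mean reward at least $3/4$, while arms with $a_1\le m$ have mean reward at most $5/8$. If $\Delta_F(p)\le\rho$, then some $i\le m$ has $p(a_1=i)\le8\rho/m$.

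Move the mass $1/(4m)$ at $v_1=i+1$ to $v_1=i$. This changes $F$ only where $a_1=i$, and there by $1/(4m)$. For Bernoulli means in $[1/4,1/2]$, $h^2$ is at most the squared difference of the means. So $h_p^2\le\rho/(2m^3)\le s$, and $\omega(s,\rho)\ge1/(4m)\ge\frac18(s/\rho)^{1/3}$.

**(ii)** Let $\bar F$ be any instance, and put $D=\|\bar F-F\|_\infty$. Each marginal distribution function $\bar F_i$ is within $D$ of $F_i$, which takes at most $k+1$ values. The range of $\bar F_i$ is therefore covered by $56d(k+1)$ intervals of length $D/(28d)$. By monotonicity, $[K]$ splits into at most that many blocks of consecutive levels, on each of which $\bar F_i$ varies by at most $D/(28d)$.

Let $S$ be the product, over the coordinates, of the sets of block endpoints. Then $|S|\le(112d(k+1))^d$. Every arm $a$ lies between two arms $a^-\le a\le a^+$ in $S$ with
$$\bar F(a^+)-\bar F(a^-)\le\sum_i\big(\bar F_i(a_i^+)-\bar F_i(a_i^-)\big)\le D/28.$$
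Monotonicity and (10), applied at $\bar F$, give $w(\bar F;s,\rho)\le D/28+\gamma_S$. Hence $\bar w(P;s,\rho)\le\sqrt{2(112d(k+1))^d\,s/\rho}$.

**(iii)** The average allocation $p$ of such a design is the same at every instance. Some $i\le K-1$ has $p(a_1=i)\le1/(K-1)\le1/n$. Consider the point masses at $(i,1,\dots,1)$ and $(i+1,1,\dots,1)$. Their response functions differ only where $a_1=i$, and there by $1$. So $h_p^2\le1/n$, and the argument for part (ii) in A.1 gives an error of at least $1/50$. ∎
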